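# A SHARP CRITERION FOR NEARLY E-SUBCONVEXLIKENESS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarization and duality theorems for weak $E$-optimal solutions rest on nearly $E$-subconvexlikeness, a condition on the whole outcome set. For problems with $m$ objectives, a compact outcome set and a convex improvement set $E$ containing no line, we characterize this condition, up to a dilation of $E$, by the optimal faces of weighted sum problems. If it holds at every reference point, then every optimum of a convexified weighted sum problem can be rounded to a feasible outcome within the corresponding face of $E$. Conversely, such rounding implies the condition for $mE$ at every reference point. The factor $m$ is optimal for every ordering cone. A quantitative version gives scalarization and, under Slater's condition and compactness of the joint image, Lagrange multiplier theorems with no convexity assumption on the problem. For bounded mixed-integer linear programs, a test on edges suffices with the factor $(m-1)^2$.

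*Mathematics Subject Classification*: 90C26, 90C29, 90C11, 52A20.

*Key words and phrases*: Improvement set, Nearly $E$-subconvexlikeness, Scalarization, Lagrange multiplier, Duality gap, Vector optimization.

## 1. Introduction

Linear scalarization and Lagrange duality are basic tools of vector optimization [1, 2], and much work has gone into weakening the convexity that they require. Near subconvexlikeness [3, 4] is among the weakest such conditions. Another line of work passes from exact to approximate solutions [5], and the improvement sets of Chicco et al. [6] and Gutiérrez et al. [7] cover both kinds at once. Zhao, Yang and Peng [8] joined these lines. They introduced nearly $E$-subconvexlike maps and developed scalarization, multiplier, saddle point and duality theorems for weak $E$-optimal solutions. Their Example 3.1 shows that the tolerance $E$ can itself supply convexity that the problem lacks.

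This raises the question of which nonconvex problems a given $E$ makes convex. Conditions of this type are taken as hypotheses in work on proper efficiency [9, 10], while recent nonconvex duality theorems such as [11] give up linear multipliers. The closest results come from convex geometry. Schneider [12] proved that a compact set $A\subset\mathbb R^d$ becomes convex on adding $d\operatorname{conv}A$; see also [13]. This concerns only tolerances homothetic to the whole problem. Gubeladze [14] and Haase and Hofmann [15] gave sufficient conditions when $A$ consists of the lattice points of a polytope. Estimates of Shapley–Folkman type [16] bound the duality gap of separable problems from above. We know of no earlier test for general problems that is both necessary and sufficient up to a dimensional factor.

We give such a test. Let $A\subset\mathbb R^m$ be the compact outcome set, let $Q=\operatorname{conv}A$, and let $E$ be a convex improvement set containing no line. Write $Q^\mu$ and $E^\mu$ for the faces of $Q$ and $\operatorname{cl}E$ on which a weight $\mu$ is minimal. Our main theorem implies

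$$A+\operatorname{cl}E\text{ is convex}\ \Longrightarrow\ Q^\mu\subset A+E^\mu-E^\mu\text{ for all }\mu\in W\ \Longrightarrow\ A+m\operatorname{cl}E\text{ is convex},$$

where $W$ is the set of weights cutting bounded caps from $E$. The factor $m$ cannot be lowered. Convexity of $A+\operatorname{cl}E$ is equivalent to the hypothesis of [8] holding at every reference point. The theorem also holds with an error term and for any compact convex relaxation $Q$. It therefore bounds the scalarization and duality gaps from below for $E$ and from above for $mE$.

Section 3 proves this criterion. Sections 4–6 apply it to scalarization, multipliers, saddle points and duality. Section 7 treats mixed-integer linear programs.

## 2. Preliminaries

Let $Y=\mathbb R^m$, $m\ge2$, be ordered by a closed convex pointed cone $K$, and fix $e\in\operatorname{int}K$. Let $K^+$ be the dual cone, let $K^{+s}$ be the set of functionals positive on $K\setminus\{0\}$, and put
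$$\Sigma=\{\mu\in K^+\mid\langle e,\mu\rangle=1\}.$$
The set $\Sigma$ is compact. For $B\subset Y$, we write $\overline B$ for the closure, $\sigma_B$ for the support function, and $B^\mu$ for the set of minimizers of $\langle\cdot,\mu\rangle$ on $\overline B$.

Let $Z$ be a Banach space with a closed convex cone $P$ having nonempty interior. For maps $F:S\rightrightarrows Y$ and $G:S\rightrightarrows Z$ with nonempty values, consider
$$\text{(VP)}\qquad \min F(x)\quad\text{s.t. } x\in C=\{x\in S\mid G(x)\cap(-P)\ne\varnothing\}.$$
We call $A=F(C)$ the outcome set.

**Definition 2.1.** [7, 8]. A nonempty set $E\subset Y$ is an improvement set if $0\notin E$ and $E+K=E$. A pair $(x_0,y_0)$ with $x_0\in C$ and $y_0\in F(x_0)$ is a weak $E$-optimal point of (VP) if
$$(y_0-\operatorname{int}E)\cap A=\varnothing. \tag{1}$$
The map $F$ is nearly $E$-subconvexlike on $C$ if $\operatorname{clcone}(F(C)+E)$ is convex.

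We call any $y_0\in Y$ satisfying (1) a *weak $E$-bound*.

**Throughout the paper, $A$ is nonempty and compact, and $E$ is a convex improvement set containing no line.** Then $\overline E$ contains no line, $\overline E+\operatorname{int}K\subset\operatorname{int}E$, and $A+\overline E$ is closed. Each $\lambda E$ with $\lambda>0$ satisfies the same assumptions.

Let $W$ be the set of $\mu\in\Sigma$ that are positive on every nonzero recession direction of $\overline E$. It is nonempty because the recession cone is pointed. If $E=E_0+K$ with $E_0$ bounded, then $W=\Sigma\cap K^{+s}$. For $\mu\in W$ and $\delta\ge0$, the cap
$$E^\mu_\delta=\{b\in\overline E\mid\langle b,\mu\rangle\le\inf\langle E,\mu\rangle+\delta\}$$
is nonempty and compact, and $E_0^\mu$ with $\delta=0$ is the face $E^\mu$. To avoid ambiguity, bounded generating sets of $E$ will be denoted by $B$ below.

**Definition 2.2.** A *relaxation* of (VP) is a compact convex set $Q\supset A$. Its *gap* is
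$$\gamma(E)=\min\{\delta\ge0\mid Q+\overline E+\delta e\subset A+\overline E\}.$$
Unless another relaxation is specified, $Q=\operatorname{conv}A$.

The gap is finite since $Q$ is bounded. It is exactly the error in the scalarization theorem.

**Lemma 2.1.** *Let $Q$ be a relaxation and $\delta\ge0$. Then $\gamma(E)\le\delta$ if and only if every weak $E$-bound $y$ admits $\mu\in\Sigma$ with*
$$\langle q-y,\mu\rangle\ge\sigma_{-E}(\mu)-\delta,\qquad\forall q\in Q. \tag{2}$$

*Proof.* The set $U=Q+\overline E$ is closed and convex, and $U+K=U$. By separation, (2) holds for some $\mu\in\Sigma$ exactly when $y-\delta e\notin\operatorname{int}U$. The stated condition thus means
$$\operatorname{int}U+\delta e\subset A+\operatorname{int}E.$$
Taking closures gives $\gamma(E)\le\delta$. Conversely, suppose $\gamma(E)\le\delta$ and $w\in\operatorname{int}U$. Then $w-\eta e\in U$ for some $\eta>0$, so $w+\delta e\in A+\overline E+\eta e\subset A+\operatorname{int}E$. ∎

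**Lemma 2.2.** *For $Q=\operatorname{conv}A$, the following are equivalent:*

(i) *$F-y$ is nearly $E$-subconvexlike on $C$ for every $y\in Y$;*

(ii) *$\gamma(E)=0$;*

(iii) *$A+\overline E$ is convex.*

*Proof.* Since $\operatorname{conv}(A+\overline E)=Q+\overline E$, (ii) and (iii) are equivalent, and (iii) clearly implies (i). Assume (i), and let $y$ be a weak $E$-bound. As in [8, Theorem 3.1], the convex cone $\operatorname{clcone}(A-y+E)$ misses $-\operatorname{int}K$. Separation gives (2) with $\delta=0$, and Lemma 2.1 gives (ii). ∎

When these conditions hold, we say that $E$ *convexifies* (VP).

We shall use two known facts about a $d$-dimensional compact convex set $D$ with centroid $c$. The Minkowski–Radon inequality (see [17]) states that
$$(d+1)c-b\in dD,\qquad\forall b\in D. \tag{3}$$
By [18, Theorem 4.1], there is an ellipsoid $\mathcal B$ centered at the origin with
$$c+\mathcal B\subset D\subset c+d\mathcal B. \tag{4}$$

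## 3. Criterion for Nearly E-Subconvexlikeness

In this section, we compare the gap with a quantity that can be examined one weight at a time.

**Definition 3.1.** The *rounding index* of a relaxation $Q$ is
$$\rho(E)=\min\{\delta\ge0\mid Q^\mu\subset A+E^\mu_\delta-E^\mu_\delta\text{ for all }\mu\in W\}.$$

The minimum is attained because $A$ and the caps are compact; Theorem 3.1 shows that admissible $\delta$ exist. The gap requires $q+b+\delta e\in A+\overline E$ for *all* $q\in Q$ and *all* $b\in\overline E$. The rounding index considers only weighted sum optima $q$, and asks for just *one* nearly optimal $b$ with $q+b\in A+\overline E$.

The following lemma selects the weight to be used. Its source is Dupin's observation that a cap of least volume through a point has that point as the centroid of its base; see [19].

**Lemma 3.1.** *Let $Q$ be a relaxation, $\lambda>0$, $\delta\ge0$ and $y\in Q+\lambda(\operatorname{int}E+\delta e)$. There exist $\mu\in W$ and $q\in Q^\mu$ such that $c=(y-q)/\lambda$ is the centroid of the $(m-1)$-dimensional compact convex set*
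$$D=\{b\in\overline E\mid\langle b,\mu\rangle=\langle c,\mu\rangle\}.$$
*Moreover, for every $b\in E^\mu_\delta$, the number $t=\langle c-b,\mu\rangle$ is nonnegative and $b+te\in D$.*

*Proof.* Choose coordinates $Y=\mathbb R^{m-1}\times\mathbb R$ with $e=(0,1)$. Since $e\in\operatorname{int}K$ and $\overline E$ contains no line, $\overline E$ is the epigraph of a finite convex function $f$. Put $N=(y-Q)/\lambda$. This compact convex set meets $\operatorname{int}E+\delta e\subset\operatorname{int}E$. For $u\in\mathbb R^{m-1}$, define
$$\mu_u=(-u,1),\qquad\tau(u)=\max_{w\in N}\langle w,\mu_u\rangle,$$
$$V(u)=\int_{\mathbb R^{m-1}}\big(\tau(u)+\langle x,u\rangle-f(x)\big)_+\,dx.$$
Thus $V(u)$ is the volume of the cap $\{b\in\overline E\mid\langle b,\mu_u\rangle\le\tau(u)\}$. This cap has interior points, so its volume is finite exactly when it is bounded, that is, when $\mu_u\in W$. By Fatou's lemma, $V$ is lower semicontinuous. Since $W$ is a nonempty subset of the compact set $\Sigma$, the function $V$ attains its minimum at some $u$ with $\mu:=\mu_u\in W$.

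Let
$$\Omega=\{x\mid f(x)\le\tau(u)+\langle x,u\rangle\}.$$
This is a convex body. Equality in its definition holds only on its boundary, which has measure zero. Let $\bar x$ be its centroid.

There are $\alpha>0$ and $\beta$ with $\langle b,\mu\rangle\ge\alpha\|b\|-\beta$ on $\overline E$. Hence the caps for all parameters near $u$ lie in one bounded set. Dominated convergence gives, for every direction $v$,
$$0\le V'(u;v)=\int_\Omega\big(\tau'(u;v)+\langle x,v\rangle\big)\,dx
=|\Omega|\big(\tau'(u;v)+\langle\bar x,v\rangle\big). \tag{5}$$
Let $N'$ be the face of $N$ on which $\mu$ is maximal. The formula for the derivative of a maximum gives
$$\tau'(u;v)=\max\{-\langle x,v\rangle\mid(x,s)\in N'\}.$$
By (5) and separation, $\bar x$ is the first component of a point $c\in N'$. Write $c=(y-q)/\lambda$. Then $q\in Q^\mu$. The section $D$ is the image of $\Omega$ under the affine map $x\mapsto(x,\tau(u)+\langle x,u\rangle)$, so its centroid is $c$.

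Finally, $N$ meets $E+\delta e$, so $\langle c,\mu\rangle\ge\inf\langle E,\mu\rangle+\delta$. This proves the last assertion. ∎

**Theorem 3.1.** *For every relaxation $Q$,*
$$\rho(E)\le\gamma(E)\qquad\text{and}\qquad\gamma(mE)\le m\rho(E). \tag{6}$$

*Proof.* Let $\gamma=\gamma(E)$, $\mu\in W$ and $q\in Q^\mu$. Choose $b\in E^\mu+\gamma e\subset E^\mu_\gamma$. By the definition of the gap, $q+b=a+b'$ for some $a\in A$ and $b'\in\overline E$. Since $\langle a,\mu\rangle\ge\langle q,\mu\rangle$, we have $\langle b',\mu\rangle\le\langle b,\mu\rangle$. Hence $b'\in E^\mu_\gamma$, which proves the first inequality.

Now let $\rho=\rho(E)$ and $y\in Q+m(\operatorname{int}E+\rho e)$. Take $\mu,q,c,D$ from Lemma 3.1 with $\lambda=m$ and $\delta=\rho$. By Definition 3.1,
$$q=a+b'-b,\qquad a\in A,\quad b,b'\in E^\mu_\rho.$$
Choose $t\ge0$ with $b+te\in D$. As $\dim D=m-1$, (3) gives $mc-(b+te)\in(m-1)D$. Therefore
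$$y=q+mc=a+(b'+te)+\big(mc-(b+te)\big)\in A+\overline E+(m-1)\overline E=A+m\overline E.$$
The last set is closed, so it contains $Q+m\overline E+m\rho e$. ∎

Combining this with Lemma 2.2 gives the criterion.

**Corollary 3.1.** *Let $Q=\operatorname{conv}A$. If $E$ convexifies (VP), then*
$$Q^\mu\subset A+E^\mu-E^\mu,\qquad\forall\mu\in W. \tag{7}$$
*Conversely, if (7) holds, then $F-y$ is nearly $mE$-subconvexlike on $C$ for every $y\in Y$.*

The next two examples show that both occurrences of $m$ in (6) are optimal.

**Example 3.1.** Let $K$ be arbitrary and $\mu_0\in K^{+s}$. Let $A$ be the vertex set of an $(m-1)$-simplex $\Delta$ in the hyperplane $\langle\cdot,\mu_0\rangle=1$, and put
$$E=\tfrac{m-1}m\Delta+K.$$
For $\mu\in W$, each $q\in\Delta^\mu$ has a barycentric coordinate at least $1/m$. Thus $q=\frac1ma+\frac{m-1}mq'$ with $a\in A\cap\Delta^\mu$ and $q'\in\Delta^\mu$. It follows that
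$$q-a=\tfrac{m-1}m(q'-a)\in E^\mu-E^\mu,$$
so $\rho(E)=0$.

Let $\bar a$ be the centroid of $\Delta$. If $A+t\Delta+K$ is convex, then $(1+t)\bar a=a+tb+k$ for some $a\in A$, $b\in\Delta$ and $k\in K$. Applying $\mu_0$ gives $k=0$. Comparing coefficients of $a$ gives $(1+t)/m\ge1$, that is, $t\ge m-1$. Hence $\lambda E$ does not convexify the problem for any $\lambda<m$.

**Example 3.2.** Let $K=\mathbb R^m_+$, $e=(1,\dots,1)$, $E=e+K$, and let $A$ consist of the unit vectors $e_1,\dots,e_m$. Directly, $\gamma(mE)=(m-1)/m$. For $\mu\in W$ and $q\in Q^\mu$, choose $i$ with $q_i\ge1/m$. Then $\mu_i=\min_j\mu_j\le1/m$, and
$$q-e_i=(q-q_ie_i)-(1-q_i)e_i.$$
Both vectors on the right lie in $K$ and have $\mu$-value $\mu_i(1-q_i)\le(m-1)/m^2$. Thus $\rho(E)\le(m-1)/m^2$, and the second inequality in (6) is an equality.

**Remark 3.1.** By Carathéodory's theorem, the argument in Example 3.1 verifies (7) for every compact $A$ when $E$ is a translate of $\frac{m-1}mQ+K$. So $A+(m-1)Q+K$ is convex, and Corollary 3.1 contains this form of Schneider's theorem [12].

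Without structure in the problem, Schneider's tolerance cannot be reduced. Let $\pi$ be a linear projection onto $\mathbb R^{m-1}$ with kernel $\mathbb Re$.

**Theorem 3.2.** *Let $A$ be finite, $Q=\operatorname{conv}A$ and $\dim\pi(Q)=m-1$. Suppose that every $(m-1)$-dimensional face $Q^\mu$ with $\langle e,\mu\rangle=1$ has $\mu\in K^{+s}$ and contains exactly $m$ points of $A$. Let $E=B+K$ convexify (VP), where $B$ is compact and convex. If $\pi(B)$ lies in a translate of $\lambda\pi(Q)$, $\lambda\ge0$, then $\lambda\ge m-1$.*

*Proof.* Put $d=m-1$. Let $\Delta_j=Q^{\mu_j}$ be the faces in the hypothesis. They are simplices with vertex sets $V_j=A\cap\Delta_j$, and their projections tile $\pi(Q)$. Put $B_j=B^{\mu_j}$. Minimizing $\mu_j$ on both sides of $Q+E=A+E$ gives
$$\Delta_j+B_j=V_j+B_j. \tag{8}$$
Let $\lambda_j$ be the least number such that a translate of $\lambda_j\Delta_j$ contains $B_j$.

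We claim that $\lambda_j\ge d$. After translations and a linear change of coordinates, $V_j$ consists of the unit vectors and $B_j\subset\lambda_j\Delta_j$. Iterating (8) gives, for every positive integer $k$,
$$k\Delta_j+B_j\subset\Big\{a\in\mathbb Z^m\ \Big|\ \sum a_i=k\Big\}+B_j.$$
Suppose $\lambda_j<d$, and put $\theta=(\lambda_j+1)/m<1$. Choose an integer $n\ge\lambda_j$, and let $k=mn+1$ and $y=(n+\theta,\dots,n+\theta)$. For any $b\in B_j$, the vector $y-b$ is nonnegative with coordinate sum $k$. Hence $y\in k\Delta_j+B_j$. There is therefore an integer vector $a\le y$ with coordinate sum $k$. But $a_i\le n$ for every $i$, a contradiction.

The least homothet of $\Delta_j$ containing $B_j$ touches it in every facet. The first-order formula for mixed volumes [17, Section 5.1] thus gives, as $t\to\infty$,
$$\operatorname{vol}\pi(t\Delta_j+B_j)=(t^d+d\lambda_jt^{d-1})\operatorname{vol}\pi(\Delta_j)+O(t^{d-2}).$$
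The sets $t\Delta_j+B_j$ are distinct lower facets of $tQ+B$. Their projections have disjoint interiors and lie in a translate of $(t+\lambda)\pi(Q)$. Summing over $j$ and comparing coefficients of $t^{d-1}$ yields $\lambda\ge\min_j\lambda_j\ge d$. ∎

**Remark 3.2.** Take any finite set affinely spanning a hyperplane with normal in $K^{+s}$. After a small generic displacement of its points along $e$, it satisfies the hypothesis of Theorem 3.2, however dense it is. Exact convexification by a small tolerance therefore needs structure, such as that in Section 7. The estimate (6) needs none.

## 4. Scalarization Theorem

In this section, we replace the convexity hypothesis in the scalarization theorem by the rounding index of $Q=\operatorname{conv}A$.

**Theorem 4.1.**

(i) *If $(x_0,y_0)$ is a weak $mE$-optimal point of (VP), then there is $\mu\in\Sigma$ such that*
$$\langle y-y_0,\mu\rangle\ge\sigma_{-mE}(\mu)-m\rho(E),\qquad\forall y\in F(C). \tag{9}$$

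(ii) *If (7) holds, then a feasible pair $(x_0,y_0)$ is weak $mE$-optimal if and only if some $\mu\in\Sigma$ satisfies $\langle y-y_0,\mu\rangle\ge\sigma_{-mE}(\mu)$ for all $y\in F(C)$.*

(iii) *Let $\delta\ge0$. If every weak $E$-bound $y_0$ admits $\mu\in\Sigma$ with $\langle y-y_0,\mu\rangle\ge\sigma_{-E}(\mu)-\delta$ on $F(C)$, then $\rho(E)\le\delta$.*

*Proof.* A linear inequality holds on $A$ exactly when it holds on $Q$. Thus (i) and (iii) follow from Lemma 2.1 and Theorem 3.1. Necessity in (ii) follows from (i). For sufficiency, if $y=y_0-b$ with $b\in\operatorname{int}(mE)$, then $\langle y-y_0,\mu\rangle=-\langle b,\mu\rangle<\sigma_{-mE}(\mu)$. Such a $y$ cannot belong to $F(C)$. ∎

**Remark 4.1.** Part (ii) is the conclusion of [8, Theorem 4.1] for $mE$. For the sets $E=\varepsilon+K$, $\varepsilon\in K\setminus\{0\}$, used in [5], dilating $E$ only translates it. In that case (6) estimates a single gap from both sides:
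$$\rho(E)\le\gamma(E)\le m\rho(E).$$

## 5. Lagrange Multiplier Theorem

In this section and the next, we assume that
$$(F,G)(S)=\bigcup_{x\in S}F(x)\times G(x)$$
is compact, and that Slater's condition holds: $G(\hat x)\cap(-\operatorname{int}P)\ne\varnothing$ for some $\hat x\in S$.

Let $L^+$ be the set of continuous linear operators $T:Z\to Y$ with $T(P)\subset K$, and put $L(x,T)=F(x)+T(G(x))$. The closed convex hull $H$ of $(F,G)(S)$ is compact. Hence
$$Q_L=\{y\mid(y,z)\in H\text{ for some }z\in-P\}$$
is a relaxation. Denote its rounding index by $\rho_L(E)$.

**Theorem 5.1.**

(i) *For every weak $mE$-bound $y_0$, there are $T\in L^+$ and $\mu\in\Sigma$ such that*
$$\langle w-y_0,\mu\rangle\ge\sigma_{-mE}(\mu)-m\rho_L(E),\qquad\forall w\in L(S,T). \tag{10}$$

(ii) *Let $\delta\ge0$. If every weak $E$-bound $y_0$ admits $T\in L^+$ and $\mu\in\Sigma$ with $\langle w-y_0,\mu\rangle\ge\sigma_{-E}(\mu)-\delta$ on $L(S,T)$, then $\rho_L(E)\le\delta$.*

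*Proof.* (i) Theorem 3.1 and Lemma 2.1 give $\mu\in\Sigma$ for which the inequality in (10) holds on $Q_L$. Apply scalar convex duality [20, Section 8.6] to the problem of minimizing $\langle y,\mu\rangle$ over $(y,z)\in H$ subject to $z\in-P$. By Slater's condition, there is $\varphi\in P^+$ with
$$\langle y,\mu\rangle+\langle z,\varphi\rangle\ge\min\langle Q_L,\mu\rangle,\qquad\forall(y,z)\in H.$$
The operator $Tz=\langle z,\varphi\rangle e$ belongs to $L^+$ and satisfies (10).

(ii) By linearity and continuity, the assumed inequality holds at $y+Tz$ for all $(y,z)\in H$. If $z\in-P$, then $\langle Tz,\mu\rangle\le0$, so it also holds at $y$. Thus it holds on $Q_L$. Apply Lemma 2.1 and Theorem 3.1. ∎

**Remark 5.1.** The corresponding theorem in [8] assumes nearly $(E\times P)$-subconvexlikeness in $Y\times Z$. Here the test takes place in $Y$, and the factor $m$ does not depend on the number of constraints, which may be infinite.

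## 6. Weak E-Saddle Points and Weak E-Duality

In this section, we put $E'=mE$ and use the notions of [8]. Let
$$\Phi(T)=\{w\in L(S,T)\mid(w-\operatorname{int}E')\cap L(S,T)=\varnothing\}.$$
The feasible set of the dual problem (VD) is $\bigcup_{T\in L^+}\Phi(T)$. A feasible $w$ is weak $E'$-optimal for (VD) if no feasible point lies in $w+\operatorname{int}E'$. A pair $(x_0,T)$ is a weak $E'$-saddle point if some $w\in L(x_0,T)\cap\Phi(T)$ satisfies $(w+\operatorname{int}E')\cap L(x_0,L^+)=\varnothing$.

**Theorem 6.1.** *Suppose that $\rho_L(E)=0$, and let $(x_0,y_0)$ be a weak $E'$-optimal point of (VP). There is $T\in L^+$ with the following properties.*

(i) *For every $z_0\in G(x_0)\cap(-P)$, we have $-Tz_0\in K\setminus\operatorname{int}E'$ and $y_0+Tz_0\in\Phi(T)$.*

(ii) *If $F(x_0)$ and $G(x_0)$ are singletons, then $(x_0,T)$ is a weak $E'$-saddle point.*

(iii) *If $0\in G(x_0)$, then $y_0$ is a weak $E'$-optimal solution of (VD).*

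*Proof.* The operator $T$ in Theorem 5.1(i) satisfies
$$(y_0-\operatorname{int}E')\cap L(S,T)=\varnothing. \tag{11}$$

(i) We have $-Tz_0\in K$ and $y_0+Tz_0\in L(S,T)$, so (11) gives $-Tz_0\notin\operatorname{int}E'$. Also $y_0+Tz_0-\operatorname{int}E'\subset y_0-\operatorname{int}E'$, whence $y_0+Tz_0\in\Phi(T)$.

(ii) Take $w=y_0+Tz_0$. If $y_0+T'z_0\in w+\operatorname{int}E'$ for some $T'\in L^+$, then $-Tz_0\in\operatorname{int}E'+K=\operatorname{int}E'$. This contradicts (i).

(iii) By (i), $y_0\in\Phi(T)$. Moreover, $y_0\in L(S,T')$ for every $T'\in L^+$. Hence no point of $\Phi(T')$ lies in $y_0+\operatorname{int}E'$. ∎

## 7. Mixed-Integer Linear Programs

In this section, we reduce the criterion from faces to edges. Let $\Gamma=\mathbb Z^p\times\mathbb R^{n-p}$, let $C\ne\varnothing$ be the set of points of $\Gamma$ in a polytope, and let $F(x)=Mx$ be linear. Then $R=\operatorname{conv}C$ is a polytope with vertices in $\Gamma$, and $C=R\cap\Gamma$. We have $Q=M(R)$. Let $R_\mu$ be the face of $R$ on which $\langle Mx,\mu\rangle$ is minimal.

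Call an edge of $R$ *discrete* if some integer variable varies along it. The vectors of $\Gamma$ parallel to such an edge form an infinite cyclic group, and we call a generator its *step*. Every vector parallel to a nondiscrete edge belongs to $\Gamma$.

**Lemma 7.1.** *Let $R'$ be a $k$-dimensional polytope with vertices in $\Gamma$, with a Euclidean norm on its direction space. Suppose that each edge is parallel to a nonzero vector of $\Gamma$ of norm at most $1$. Then every $x\in R'$ is within distance $\sqrt{k(k+1)/8}$ of $R'\cap\Gamma$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. At a vertex $v$, choose linearly independent edge directions $g_1,\dots,g_k\in\Gamma$ of norm at most $1$. Rounding Gram–Schmidt coordinates successively, as in [21], gives a point of $v+\sum\mathbb Zg_i$ within distance $r=\sqrt k/2$ of $x$. If the ball of radius $r$ about $x$ in $\operatorname{aff}R'$ lies in $R'$, we are done.

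Otherwise, a nearest relative boundary point $x'$ satisfies $\|x-x'\|<r$. It lies in a facet to which $x-x'$ is orthogonal. The induction hypothesis in that facet gives $a\in R'\cap\Gamma$ with
$$\|x-a\|^2=\|x-x'\|^2+\|x'-a\|^2\le\frac k4+\frac{(k-1)k}8=\frac{k(k+1)}8.\qquad∎$$

**Theorem 7.1.** *For $\delta\ge0$, consider the condition*
$$Mg\in E^\mu_\delta-E^\mu_\delta\quad\text{for every }\mu\in W\text{ and every step }g\text{ of a discrete edge of }R_\mu. \tag{12}$$

(i) *If (12) holds, then $\gamma((m-1)^2E)\le(m-1)^2\delta$. In particular, if it holds with $\delta=0$, then $(m-1)^2E$ convexifies (VP).*

(ii) *Suppose that $M$ is injective on each $R_\mu$, $\mu\in W$. If $E$ convexifies (VP), then (12) holds with $\delta=0$.*

*Proof.* (i) Put $d=m-1$, and let $y\in Q+d^2(\operatorname{int}E+\delta e)$. Take $\mu,q,c,D$ from Lemma 3.1 with $\lambda=d^2$. Let $|\cdot|$ be the Euclidean norm on $\ker\mu$ whose unit ball is the ellipsoid in (4).

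Let $g$ be a step as in (12), and write $Mg=b-b'$ with $b,b'\in E^\mu_\delta$. Since $\langle Mg,\mu\rangle=0$, the same multiple of $e$ moves both $b$ and $b'$ into $D$. Thus $Mg\in D-D$, and $|Mg|\le2d$.

Choose a vertex $x$ of the polytope $\{x\in R_\mu\mid Mx=q\}$, and let $R'$ be the face of $R_\mu$ containing $x$ in its relative interior. Then $M$ is injective on the direction space of $R'$, since otherwise $x$ would not be a vertex. Hence $\dim R'\le d$. Lemma 7.1, applied with the norm $|Mv|/(2d)$, gives $x'\in C\cap R'$ such that
$$|q-Mx'|\le2d\sqrt{d(d+1)/8}\le d^2.$$
By (4),
$$y-Mx'=d^2\Big(c+\frac{q-Mx'}{d^2}\Big)\in d^2D\subset d^2\overline E.$$
Taking closures proves (i).

(ii) Let $I$ be a discrete edge of $R_\mu$ with step $g$. By injectivity, $M(I)$ is an edge of $Q^\mu$, and its points in $A$ are $a,a+Mg,\dots,a+jMg$ for some $j\ge1$. Choose $\nu$ whose set of minimizers on $Q^\mu$ is $M(I)$, and put $B=(E^\mu)^\nu$. Minimize first $\mu$ and then $\nu$ on both sides of $Q+\overline E=A+\overline E$. This gives
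$$M(I)+B=\bigcup_{i=0}^j(a+iMg+B).$$
The left side is connected, so two of the compact sets on the right meet. Hence $iMg\in B-B$ for some $i\ge1$. As $B-B$ is convex and contains $0$, we obtain $Mg\in E^\mu-E^\mu$. ∎

**Remark 7.1.** For two objectives, under the injectivity assumption in (ii), the edge condition with $\delta=0$ is necessary and sufficient. In general, the factor in (i) cannot be less than $m-1$. To see this, let $C$ consist of the unit vectors of $\mathbb Z^m$, let $M$ map them to the vertices of $\Delta$ in Example 3.1, and take $E=\Delta+K$.

**Remark 7.2.** Condition (12) involves the steps of the edges of $R$, but neither their lengths nor the number of variables. In the related theorem of Haase and Hofmann [15, Theorem 15], each edge of the tolerance polytope must be $d$ times as long as the corresponding edge of the given $d$-polytope.

**Example 7.1.** Consider minimum spanning tree problems whose edge cost vectors belong to a fixed finite set $V\subset\mathbb R^m$. Adjacent vertices of the spanning tree polytope differ by one exchange, so each $Mg$ is a difference of two elements of $V$. Hence
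$$E=te+\sum_{\{v,v'\}\subset V}[0,v-v']+K,$$
with $t$ large enough that $0\notin E$, satisfies (12) with $\delta=0$. The single improvement set $(m-1)^2E$ convexifies all these problems, for graphs of every size.

## 8. Concluding Remarks

For compact outcome sets in $\mathbb R^m$ and convex improvement sets without lines, nearly $E$-subconvexlikeness at all reference points is characterized, up to the optimal factor $m$, by rounding on weighted sum optimal faces. The same comparison controls the errors in scalarization and, under the assumptions of Section 5, in Lagrange duality. Example 3.1 shows that no factor independent of the dimension is possible.

We have not treated nonconvex improvement sets, or characterized the condition at a single prescribed reference point. It also remains to determine the best factor in Theorem 7.1(i), which lies between $m-1$ and $(m-1)^2$.
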